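# Kernelized Elastic Net Regularization: The Capacity Required for Exact Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized elastic net regularization (KENReg) fits a combination of kernel atoms centered at the design points. Feng, Lv, Hang, and Suykens (2016) bounded its generalization error in terms of a capacity exponent $p$ and studied its sparse recovery under an irrepresentable assumption. This letter determines how small $p$ can be when recovery is required on all supports. A continuous kernel has *recovery order* $s$ if, on designs that fill a $d$-dimensional cube or torus, KENReg can be tuned to recover from noiseless data the signs of every $\pm1$ combination of at most $s$ atoms. No separation of the centers is assumed. We prove three results. First, no Mercer kernel has order three, although some Mercer kernels on the torus have order two. Second, among kernels on the torus with distinct atoms, the least capacity exponent compatible with order $s$ is exactly $0$ for $s\le2$, exactly $1$ for $s\ge3$ and $d=1$, and exactly $4/3$ for $s\ge3$ and $d\ge2$. Third, the kernels attaining $0$ and $4/3$ also succeed on uniform random designs with gaussian noise. The value $1$ is attained on dyadic grids.

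## 1 Introduction

Learning with a kernelized dictionary places the penalty on the coefficients of a kernel expansion, so the kernel need not be symmetric or positive definite. Let $K$ be a continuous real function on $\mathcal X\times\mathcal X$, let $x_1,\dots,x_m$ be design points, and put $\mathbf K=(K(x_i,x_j))$. KENReg applies the elastic net of Zou and Hastie (2005) to this matrix:

$$\boldsymbol\alpha_{\mathbf z}\in\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\ \frac1m\|\mathbf y-\mathbf K\boldsymbol\alpha\|_2^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2. \tag{1.1}$$

We allow $\lambda_1>0$ and $\lambda_2\ge0$, which includes the kernelized Lasso.

Feng et al. (2016) give two kinds of guarantee. Their corollary 1 gives the rate $m^{-2/(5p+2)}$ for sufficiently regular targets when the absolutely convex hull of the atoms has metric entropy $O(\epsilon^{-p})$. This rate approaches $m^{-1}$ as $p\to0$. Their theorem 2 concerns a target supported on a set $S$ of design points. It places the estimated support inside $S$, under conditions on the parameters and the kernelized irrepresentable assumption

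$$\big\|\mathbf K_{S^c}^\top\mathbf K_S(\mathbf K_S^\top\mathbf K_S+\lambda_2I)^{-1}\big\|_\infty<1. \tag{1.2}$$

Here $\|\cdot\|_\infty$ is the largest absolute row sum. They suggest that kernelization may improve sparse recovery, but they do not ask which kernels can deliver both guarantees.

Conditions like equation 1.2 go back to Fuchs (2004), Tropp (2004), and Zhao and Yu (2006); Jia and Yu (2010) treat the elastic net. The closest work concerns dictionaries indexed by a continuum. Duval and Peyré (2017) showed that, for smooth deconvolution kernels on fine grids, the Lasso typically selects a spurious neighbor of each true spike. Song, Zhang, and Hickernell (2013) verified a nonstrict version of the condition on all finite sets for the univariate exponential and Brownian bridge kernels. Elvira, Gribonval, Soussen, and Herzet (2021) verified the strict version for a family of univariate completely monotone Gram functions, and showed that this family can fail in higher dimensions.

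These positive results prescribe the Gram function of the dictionary. In KENReg the Gram matrix is $\mathbf K^\top\mathbf K/m$, so a kernel that is a good Gram function need not be a good choice of $K$. To our knowledge, earlier work neither decides whether a nonsmooth Mercer kernel can work nor relates recovery on all supports to the capacity exponent.

### 1.1 Objectives of the Letter

We settle both questions. The threshold is at three atoms. Below it, recovery is compatible with the Mercer condition and with arbitrarily small $p$. From three atoms on, the kernel cannot be Mercer, and the least possible $p$ depends only on whether $d=1$ or $d\ge2$.

Section 2 states the results. Section 3 proves the lower bounds, and section 4 constructs matching kernels. Section 5 draws the consequences for generalization, and section 6 concludes. Two technical proofs are in the appendix.

## 2 Preliminaries and Main Results

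### 2.1 Difficulties and Proposed Method

The usual obstruction to recovery on fine designs comes from differentiating a dual certificate, and it says nothing about rough kernels. We use a maximum principle instead. Applied to three atoms, it forces small increments of the dictionary at different places to be almost orthogonal. This bounds the dimension of the dictionary from below at every scale.

For the constructions, we first build a Gram function whose finite restrictions have diagonally dominant inverses, with a uniform margin. We then discard most of its frequencies while keeping this property.

### 2.2 Designs, Recovery Order, and Capacity

Throughout, $\mathcal X$ is the cube $[0,1]^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|x-t|$ is the distance induced by the maximum norm. The *atoms* are $\phi_t=K(\cdot,t)$. We assume that they are not all equal; otherwise the difference of two atoms produces zero data and cannot be recovered.

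A sequence of designs, indexed by infinitely many $m$, is *space filling* if its empirical measures converge weakly to a measure $\rho$ of full support. Uniform grids qualify. So do i.i.d. samples from such a $\rho$, almost surely.

**Definition 1.** *The kernel $K$ has recovery order $s$ along a space-filling sequence if the following holds for all large $m$. For every $\boldsymbol\alpha_\star\in\{-1,0,1\}^m$ with at most $s$ nonzero entries, there are $\lambda_1,\lambda_2$ such that problem 1.1 with $\mathbf y=\mathbf K\boldsymbol\alpha_\star$ has a solution with sign vector $\boldsymbol\alpha_\star$.*

The tuning may depend on $\boldsymbol\alpha_\star$. We require the correct signs because containment of the support is achieved by the zero vector.

Let $B_1$ be the set of finite sums $\sum_i\alpha_i\phi_{t_i}$ with $\sum_i|\alpha_i|\le1$. Let $\mathcal N_\infty(B_1,\epsilon)$ be its covering number in the uniform norm. The *capacity exponent* is

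$$p(K)=\inf\{p>0:\ \log\mathcal N_\infty(B_1,\epsilon)=O(\epsilon^{-p})\text{ as }\epsilon\to0\}.$$

This is the infimum of the exponents allowed in assumption 1 of Feng et al. (2016), with its constant independent of $m$. Scaling $K$ changes neither $p(K)$ nor the recovery order.

### 2.3 Main Results

**Theorem 1.** *Let $K$ be continuous, and fix any space-filling sequence of designs.*

*(a) If $K$ is a Mercer kernel, or a difference of two Mercer kernels, then it does not have recovery order 3.*

*(b) If $K$ has recovery order 3, then there is $c>0$ such that, for all small $\epsilon$,*

$$\log\mathcal N_\infty(B_1,\epsilon)\ge c\,\epsilon^{-1}.$$

*If in addition $d\ge2$ and the atoms are pairwise distinct, then*

$$\log\mathcal N_\infty(B_1,\epsilon)\ge c\,\epsilon^{-4/3}/\log(1/\epsilon).$$

*(c) If $K(x,\cdot)$ is Hölder continuous with an exponent greater than $1/2$, uniformly in $x$, then $K$ does not have recovery order 2.*

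**Theorem 2.** *For all integers $d\ge1$ and $s\ge2$, there is a continuous, symmetric, translation-invariant kernel $K$ on $\mathbb T^d$, with no vanishing Fourier coefficient, that has the following properties.*

*(a) If $s=2$, then $K$ is a Mercer kernel and $p(K)=0$. If $s\ge3$, then $p(K)\le4/3$.*

*(b) Let the $x_i$ be i.i.d. uniform, and let $\mathbf y=\mathbf K\boldsymbol\alpha_\star+\boldsymbol\varepsilon$ with independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$ is fixed. Take $\lambda_1=m^{-1/4}$ and $0<\lambda_2\le m^{-1/2}$. Almost surely, for all large $m$, equation 1.2 holds for every $|S|\le s$. Moreover, $\operatorname{sign}(\boldsymbol\alpha_{\mathbf z})=\operatorname{sign}(\boldsymbol\alpha_\star)$ simultaneously for all $\boldsymbol\alpha_\star$ with at most $s$ nonzero entries, each of modulus in $[m^{-1/5},1]$.*

**Theorem 3.** *There is a kernel on $\mathbb T$ with pairwise distinct atoms, Hölder continuous with exponent $1/2$, that has $p(K)=1$ and every recovery order along the grids $\{i/m:0\le i<m\}$, $m=2^J$.*

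The kernels of theorem 2 have distinct atoms, so the three theorems give the exact answer.

**Corollary 1.** *Consider continuous kernels on $\mathbb T^d$ with pairwise distinct atoms that have recovery order $s$ along some space-filling sequence. Among them,*

$$\min p(K)=\begin{cases}0,&s\le2,\\ 1,&s\ge3,\ d=1,\\ 4/3,&s\ge3,\ d\ge2.\end{cases}$$

Three remarks follow.

- The failures in theorem 1 affect a positive fraction of the $k$-sparse sign vectors for some $k\le3$. They occur whatever the magnitudes of the coefficients; see proposition 1.
- The conclusions of theorem 1 also hold if recovery order $s$ is replaced by equation 1.2 for all $|S|\le s$ and all large $m$, with $\lambda_2=o(m)$.
- Theorem 3 shows that the exponent $1/2$ in theorem 1(c) cannot be lowered.

## 3 Lower Bound Analysis

Inner products of atoms are taken in $L^2(\rho)$. Define

$$G(a,b)=\langle\phi_a,\phi_b\rangle,\qquad D(a,b)=\|\phi_a-\phi_b\|^2,\qquad G_m(a,b)=\frac1m\sum_{i=1}^mK(x_i,a)K(x_i,b).$$

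The functions $K(\cdot,a)K(\cdot,b)$ form a compact subset of $C(\mathcal X)$, so $G_m\to G$ uniformly. Subscripts such as $G_{SS}$ denote the matrices obtained by restriction.

Put $h(t)=m^{-1}\sum_i(\mathbf y-\mathbf K\boldsymbol\alpha)_iK(x_i,t)$. The vector $\boldsymbol\alpha$ solves problem 1.1 exactly when

$$h(x_j)=\tfrac{\lambda_1}2\operatorname{sign}(\alpha_j)+\lambda_2\alpha_j\ \ \text{if }\alpha_j\ne0,\qquad |h(x_j)|\le\tfrac{\lambda_1}2\ \ \text{if }\alpha_j=0. \tag{3.1}$$

### 3.1 From Recovery to a Maximum Principle

We say that $\mathrm{MP}_s$ holds if every function $u=\sum_{i=1}^sc_iG(t_i,\cdot)$ satisfies $\|u\|_\infty=\max_i|u(t_i)|$.

**Proposition 1.** *Suppose that $\mathrm{MP}_s$ fails. Then there are $k\le s$, disjoint nonempty open sets $U_1,\dots,U_k$, and signs $\xi_1,\dots,\xi_k$ with the following property for all large $m$. Let $\boldsymbol\alpha_\star$ have exactly $k$ nonzero entries, the $i$th centered in $U_i$ and of sign $\xi_i$. Then no tuning recovers its signs from noiseless data. Under symmetrically distributed noise, any deterministic tuning recovers them with probability at most $1/2$.*

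*In particular, recovery order $s$ implies $\mathrm{MP}_s$.*

**Proof.** Take $u$ violating $\mathrm{MP}_s$. Among its centers choose a maximal subset $S=\{t_1,\dots,t_k\}$ with linearly independent atoms. Then $u=G_{\cdot S}G_{SS}^{-1}u_S$. Hence there are a point $t$ and a sign vector $\boldsymbol\xi$ with

$$|G_{tS}G_{SS}^{-1}\boldsymbol\xi|>1. \tag{3.2}$$

Suppose that no choice of neighborhoods $U_i$ of $t_i$ has the noiseless property. Then, along a subsequence, there are recovered vectors with signs $\boldsymbol\xi$ and supports $S_m\to S$. The corresponding function $h$ is a combination of the $G_m(x,\cdot)$, $x\in S_m$. Divide it by its largest modulus on $S_m$, and call the result $h_m$. By equation 3.1, there is $\theta_m\in(0,1]$ such that $|h_m|\le\theta_m$ at the design points outside the support, while $\xi_ih_m\ge\theta_m$ at the $i$th support point.

Since $G_{SS}$ is invertible, the coefficients of $h_m$ are bounded. Along a further subsequence, $\theta_m\to\theta$ and $h_m$ converges uniformly to a combination $h_\infty$ of the $G(t_i,\cdot)$. The design points outside the support become dense, so $\|h_\infty\|_\infty\le\theta$. But $\max_S|h_\infty|=1$, so $\theta=1$ and $h_\infty(t_i)=\xi_i$. This contradicts equation 3.2.

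For fixed tuning and signs, the conditions in equation 3.1 are convex in $(\mathbf y,\boldsymbol\alpha)$. The data vectors giving the correct signs therefore form a convex set, which excludes $\mathbf K\boldsymbol\alpha_\star$. It cannot contain both $\mathbf K\boldsymbol\alpha_\star+\boldsymbol\varepsilon$ and $\mathbf K\boldsymbol\alpha_\star-\boldsymbol\varepsilon$, which proves the bound $1/2$. ∎

Each $U_i$ contains a positive fraction of the design, which justifies the first remark after corollary 1. For the second, note that equation 1.2 with $\lambda_2=o(m)$ contradicts equation 3.2 in the limit, and so also implies $\mathrm{MP}_s$.

### 3.2 Three Atoms Force Almost Orthogonal Increments

**Lemma 1.** *Under $\mathrm{MP}_2$, all $a,b,t\in\mathcal X$ satisfy*

$$|G(a,t)-G(b,t)|\le D(a,b),\qquad |D(a,t)-D(b,t)|\le3D(a,b). \tag{3.3}$$

*Under $\mathrm{MP}_3$, suppose that $G(a,b)\ge0$, $D(a,a')=D(b,b')=\delta>0$, and $D(a,b)\ge4\delta$. Then*

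$$|\langle\phi_a-\phi_{a'},\phi_b-\phi_{b'}\rangle|\le\frac{8\delta^2}{D(a,b)}. \tag{3.4}$$

**Proof.** By $\mathrm{MP}_1$, the numbers $G(a,a)-G(a,b)$ and $G(b,b)-G(a,b)$ are nonnegative. Their sum is $D(a,b)$. Applying $\mathrm{MP}_2$ to $G(a,\cdot)-G(b,\cdot)$ gives the first inequality. The second follows from it and from $|G(a,a)-G(b,b)|\le D(a,b)$.

For equation 3.4, assume by symmetry that $G(b,b)\ge G(a,a)$. Then

$$\Lambda:=G(b,b)-G(a,b)\ge D(a,b)/2\ge2\delta.$$

By equation 3.3, both $|G(a,b)|$ and $|G(a',b)|$ are at most $G(b,b)-\Lambda/2$. Let $u=\pm(G(a,\cdot)-G(a',\cdot))$, so that $|u|\le\delta$. Put $v=u+cG(b,\cdot)$ with $c=4\delta/\Lambda$. Then

$$\max\{|v(a)|,|v(a')|\}\le cG(b,b)-\delta\le v(b).$$

Thus $\mathrm{MP}_3$ gives $v(b')\le v(b)$, that is,

$$u(b')-u(b)\le c\,(G(b,b)-G(b,b'))\le c\,\delta\le8\delta^2/D(a,b).$$

The two choices of sign give the claim. ∎

**Proposition 2.** *Assume $\mathrm{MP}_3$. Let $k=1$, or let $k=2$ if $d\ge2$ and the atoms are pairwise distinct. There is $c>0$ such that for every $n\ge2$ one can find points $a_i,a_i'$, indexed by $i\in\{1,\dots,n\}^k$, with the following property. The map*

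$$V:\mathbb R^{n^k}\to L^2(\rho),\qquad V\boldsymbol\beta=\sum_i\beta_i(\phi_{a_i}-\phi_{a_i'}),$$

*has at least $r$ singular values that are at least $cn^{-1/2}$, where $r\ge cn$ for $k=1$ and $r\ge cn^2/\log n$ for $k=2$.*

**Proof.** We first choose a small segment ($k=1$) or square ($k=2$), denoted by $I$. We require that $G>0$ on $I\times I$ and that opposite faces of $I$ carry disjoint sets of atoms. For $k=2$, any small square near a point with $\phi_t\ne0$ will do. For $k=1$, there is a point with $\phi_t\ne0$ near which $\phi$ is not constant, since otherwise connectedness would make all atoms equal. Take a short segment there whose endpoints have different atoms.

For $l\le k$, let $A_l$ be one of the two faces of $I$ in direction $l$, and put $F_l(t)=\min_{o\in A_l}D(t,o)$. This continuous function vanishes on $A_l$ and is at least some $\ell>0$ on the opposite face. By the Poincaré–Miranda theorem, the image of $I$ under $F=(F_1,\dots,F_k)$ contains $[0,\ell]^k$. Choose $a_i\in I$ with $F(a_i)=\ell i/n$, and set $\delta=\ell/(12n)$.

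Equation 3.3 gives $|F_l(a)-F_l(b)|\le3D(a,b)$. Hence

$$D(a_i,a_j)\ge4\delta\|i-j\|_\infty.$$

Since $F_1(a_i)>\delta$, the intermediate value theorem supplies $a_i'$ with $D(a_i,a_i')=\delta$.

The positive semidefinite matrix $\Gamma=V^*V/\delta$ has unit diagonal. By equation 3.4, $|\Gamma_{ij}|\le2/\|i-j\|_\infty$ for $i\ne j$. Therefore

$$\operatorname{tr}\Gamma=n^k,\qquad\operatorname{tr}\Gamma^2\le n^kL_n,$$

with $L_n=15$ for $k=1$ and $L_n=1+32(1+\log n)$ for $k=2$.

We finish with the trace argument behind the bound of Welch (1974). Let $r$ be the number of eigenvalues of $\Gamma$ that are at least $1/2$. Their sum is at least $n^k/2$, so the Cauchy–Schwarz inequality gives $r\ge n^k/(4L_n)$. The corresponding singular values of $V$ are at least $\sqrt{\delta/2}$. ∎

### 3.3 Proof of Theorem 1

By proposition 1, we may assume the relevant maximum principle.

**Part a.** Such a kernel can be written as $K(x,t)=\langle\Phi(x),\Psi(t)\rangle_H$, with bounded continuous maps $\Phi,\Psi$ into a Hilbert space $H$. The operator $\mathcal J:H\to L^2(\rho)$ given by $\mathcal Jf=\langle\Phi(\cdot),f\rangle_H$ is Hilbert–Schmidt. Its singular values thus satisfy $\sigma_l(\mathcal J)=o(l^{-1/2})$.

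Take $k=1$ in proposition 2. Then $V=\mathcal JW$, where $W$ has columns $\Psi(a_i)-\Psi(a_i')$, so $\|W\|_{\rm HS}^2=O(n)$. For $l=\lceil r/2\rceil\ge cn/2$ we get $\sigma_l(W)=O(1)$, and

$$cn^{-1/2}\le\sigma_r(V)\le\sigma_{2l-1}(V)\le\sigma_l(\mathcal J)\,\sigma_l(W)=o(n^{-1/2}).$$

This is a contradiction.

**Part b.** If $\|\boldsymbol\beta\|_2\le\frac12n^{-k/2}$, then $V\boldsymbol\beta\in B_1$. Consequently,

$$B_1\text{ contains an }r\text{-dimensional }L^2(\rho)\text{ ball of radius }R=\tfrac c2\,n^{-(k+1)/2}. \tag{3.5}$$

The uniform norm dominates the $L^2(\rho)$ norm, so a volume comparison gives $\mathcal N_\infty(B_1,R/2)\ge2^r$. Taking $n$ of order $\epsilon^{-2/(k+1)}$ gives both bounds.

**Part c.** If the Hölder exponent is $\nu>1/2$, equation 3.3 shows that each $G(\cdot,t)$ is Hölder continuous with exponent $2\nu>1$. It is therefore constant. Then $D\equiv0$ and all atoms are equal, which we have excluded. ∎

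## 4 Sparse Recovery with Rough Kernels

We use the standard candidate solution (Fuchs, 2004; Wainwright, 2009). Let $\boldsymbol\alpha_\star$ have support $S$ and signs $\boldsymbol\xi$ on $S$. Put

$$M=\mathbf K^\top\mathbf K/m+\lambda_2I,\qquad\boldsymbol\zeta=\mathbf K^\top\boldsymbol\varepsilon/m,\qquad\mathbf v=\boldsymbol\zeta_S-\lambda_2\boldsymbol\alpha_{\star,S}-\tfrac{\lambda_1}2\boldsymbol\xi.$$

The candidate vanishes outside $S$ and satisfies

$$\boldsymbol\alpha_S=\boldsymbol\alpha_{\star,S}+M_{SS}^{-1}\mathbf v,\qquad h(x_j)=\zeta_j-M_{jS}M_{SS}^{-1}\mathbf v\quad(j\notin S). \tag{4.1}$$

If $\boldsymbol\alpha_S$ has signs $\boldsymbol\xi$ and $|h(x_j)|\le\lambda_1/2$ for $j\notin S$, then the candidate solves problem 1.1. The solution is unique when $\lambda_2>0$.

For a square matrix $P$, let $\operatorname{dd}(P)=\min_i\big(P_{ii}-\sum_{j\ne i}|P_{ij}|\big)$. If $A$ is positive definite on $S\cup\{t\}$ and $P=A^{-1}$, then

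$$A_{tS}A_{SS}^{-1}=-P_{tS}/P_{tt},\qquad\text{so}\qquad\|A_{tS}A_{SS}^{-1}\|_1\le1-\operatorname{dd}(P)/P_{tt}. \tag{4.2}$$

Capacity is controlled by the following lemma, proved in section A.2.

**Lemma 2.** *Let $K=\sum_{j\ge0}K_j$ on $\mathbb T^d\times\mathbb T^d$, and let $a>0$ and $b\ge0$. Suppose that $K_j$ is $C4^j$-Lipschitz, that $|K_j|\le C(j+1)2^{-aj/2}$, and that the atoms of $K_j$ span a space of dimension at most $C(j+1)2^{bj}$. Then $p(K)\le2b/(a+b)$.*

### 4.1 A Gram Function with Diagonally Dominant Inverses

For a function $g$ on $\mathbb T^d$ and a finite set $T$, write $g_{TT}=(g(t-t'))_{t,t'\in T}$.

**Proposition 3.** *For all $d$ and $s$ there are $\gamma\in(0,1/100]$, $\kappa>0$, and an even, continuous, strictly positive function $g$ on $\mathbb T^d$, with nonnegative Fourier coefficients, such that*

$$c|x|^\gamma\le\Delta(x):=1-g(x)\le C|x|^\gamma. \tag{4.3}$$

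*For every set $T$ of at most $s+1$ points, $g_{TT}$ is invertible. Its inverse has nonpositive off-diagonal entries and row sums at least $\kappa$.*

The proof is in section A.1. It is motivated by the corresponding sign property of ultrametric matrices (Martínez, Michon, & San Martín, 1994). The essential point is that $\kappa$ does not depend on the distances within $T$.

For $T=\{t_1,\dots,t_n\}$, write $Q=g_{TT}^{-1}$, $k_i=\sum_jQ_{ij}$, $c_{ij}=-Q_{ij}$ for $i\ne j$, and $\Delta_{ij}=\Delta(t_i-t_j)$. For any vector $v$,

$$(Qv)_i=k_iv_i+\sum_{j\ne i}c_{ij}(v_i-v_j). \tag{4.4}$$

Taking $v$ to be the $i$th column of $g_{TT}$ gives

$$k_i+\sum_{j\ne i}c_{ij}\Delta_{ij}=1. \tag{4.5}$$

Call $v$ *$L$-regular* if $|v_i|\le L$ and $|v_i-v_j|\le L\Delta_{ij}$ for all $i,j$. By these two identities, every $L$-regular vector satisfies $\|Qv\|_\infty\le L$.

### 4.2 Thinning the Spectrum

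Set $\beta=1$ if $s=2$ and $\beta=2$ if $s\ge3$. Constants in this subsection and the next may depend on $d$ and $s$.

**Lemma 3.** *There is $\eta>0$ with the following property. Let $\tilde g=g+e$ be even with positive Fourier coefficients, and suppose that*

$$e(0)=0,\qquad|e(x)-e(y)|\le\eta\,\Delta(x-y)^\beta. \tag{4.6}$$

*Let $2\le|T|\le s+1$ and $\Delta_T=\min_{i\ne j}\Delta_{ij}$. Then $\tilde Q=\tilde g_{TT}^{-1}$ satisfies $\operatorname{dd}(\tilde Q)\ge c\Delta_T$ and $\|\tilde Q\|_\infty\le C/\Delta_T$.*

**Proof.** Suppose first that $\beta=2$, and put $E=e_{TT}$. Each column of $E$ is $\eta$-regular, so the entries of $QE$ have modulus at most $\eta$.

The difference of columns $j$ and $l$ of $E$ is $2\eta\Delta_{jl}$-regular. Indeed, its entries are at most $\eta\Delta_{jl}^2$ in modulus, and its entries $i$ and $i'$ differ by at most

$$2\eta\min\{\Delta_{jl},\Delta_{ii'}\}^2\le2\eta\,\Delta_{jl}\Delta_{ii'}.$$

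Thus each row of $QE$ is $2\eta$-regular, and the entries of $QEQ$ have modulus at most $2\eta$. Now

$$\tilde Q=Q-(I+QE)^{-1}QEQ,$$

so $\|\tilde Q-Q\|_\infty\le4(s+1)\eta\le\kappa/2$ for small $\eta$. Since $\operatorname{dd}(Q)\ge\kappa$, and $\|Q\|_\infty\le2/\Delta_T$ by equation 4.5, the claims follow.

Suppose next that $\beta=1$ and $T=\{t,a,b\}$. Let $(w_a,w_b)=g_{tS}g_{SS}^{-1}$ with $S=\{a,b\}$, and put $\sigma_t=\Delta_{ta}+\Delta_{tb}-\Delta_{ab}$. Direct calculation gives

$$w_a+w_b=1-\frac{\sigma_t}{2-\Delta_{ab}},\qquad w_a-w_b=\frac{\Delta_{tb}-\Delta_{ta}}{\Delta_{ab}}. \tag{4.7}$$

By equations 4.2 and 4.5,

$$\sigma_t\ge1-w_a-w_b=k_t/Q_{tt}\ge\kappa\min\{\Delta_{ta},\Delta_{tb}\}.$$

Replacing $g$ by $\tilde g$ changes $\sigma_t$ by at most $2\eta\min\{\Delta_{ta},\Delta_{tb}\}$. For small $\eta$, we therefore have $\tilde g\ge0$, and all three triangle inequalities for $1-\tilde g$ hold with slack at least $\tau=\kappa\Delta_T/2$.

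Equation 4.7, applied to $\tilde g$, shows that its weights $\tilde w$ satisfy

$$\|\tilde w\|_1=\max\{|\tilde w_a+\tilde w_b|,\ |\tilde w_a-\tilde w_b|\}\le1-\tau/2.$$

The same bound holds for $T=\{t,a\}$, where the only weight is $\tilde g(t-a)$. Hence $1/\tilde Q_{tt}=1-\tilde w\,\tilde g_{St}\in[\tau/2,1]$. Since $\tilde Q_{tS}=-\tilde Q_{tt}\tilde w$, we obtain $\operatorname{dd}(\tilde Q)\ge\tau/2$ and $\|\tilde Q\|_\infty\le4/\tau$. ∎

We now construct $\tilde g$, using the following form of the Salem–Zygmund inequality (Kahane, 1985). If $P_l$ are independent centered random real trigonometric polynomials of degree less than $2^j$ in each variable, and $\|P_l\|_\infty\le u_l$, then some realization satisfies

$$\Big\|\sum_lP_l\Big\|_\infty\le C\Big((j+1)\sum_lu_l^2\Big)^{1/2}. \tag{4.8}$$

This follows from Hoeffding's inequality on a grid of $O(2^{jd})$ points and Bernstein's inequality for derivatives.

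Partition $\mathbb Z^d$ into $\Omega_0=\{0\}$ and $\Omega_j=\{\omega:2^{j-1}\le\|\omega\|_\infty<2^j\}$. Let $g_j$ be the part of $g$ with frequencies in $\Omega_j$, and put $\mu_j=g_j(0)$. For $j\ge2$ and $\omega\in\Omega_j$, the average of $\cos(2\pi\omega\cdot x)$ over $|x|\le2^{1-j}$ has modulus at most $1/(2\pi)$. Averaging equation 4.3 over this set gives $\mu_j\le C2^{-\gamma j}$.

Let $L$ be a large constant. Draw

$$N_j=\lceil L(j+1)2^{2(\beta-1)\gamma j}\rceil$$

independent frequencies $\omega_l$ from $\Omega_j$, with probabilities $\hat g(\omega)/\mu_j$. Put $q_j=(\mu_j/N_j)\sum_l\cos(2\pi\omega_l\cdot x)$, or $q_j=0$ if $\mu_j=0$. By equation 4.8, we can fix a realization with

$$\|q_j-g_j\|_\infty\le CL^{-1/2}2^{-\beta\gamma j}.$$

Let $q=\sum_jq_j$, so that $q(0)=1$. Bernstein's inequality gives

$$|(q-g)(x)-(q-g)(y)|\le CL^{-1/2}\sum_j2^{-\beta\gamma j}\min\{1,2^j|x-y|\}\le CL^{-1/2}|x-y|^{\beta\gamma}.$$

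Finally, let $g^*$ have Fourier coefficients proportional to $e^{-\|\omega\|_1}$, with $g^*(0)=1$. Define

$$\tilde g=q+L^{-1}(g^*-1).$$

For large $L$, all Fourier coefficients of $\tilde g$ are positive, and equation 4.6 holds by equation 4.3. We fix such an $L$.

### 4.3 Proof of Theorem 2

**Part a.** Define

$$K(x,t)=\sum_{\omega\in\mathbb Z^d}\iota_\omega\,\hat{\tilde g}(\omega)^{1/2}e^{2\pi i\omega\cdot(x-t)},\qquad\iota_\omega=\iota_{-\omega}\in\{-1,1\}.$$

Let $K_j$ be the kernel with coefficients $\iota_\omega\hat q(\omega)^{1/2}$ on $\Omega_j$ and zero elsewhere. It has at most $2N_j$ frequencies.

For $\beta=1$, take every $\iota_\omega=1$. Then $|K_j|\le(2N_j\mu_j)^{1/2}$. For $\beta=2$, use equation 4.8 to choose the signs so that $|K_j|\le C((j+1)\mu_j)^{1/2}$. In both cases $|K_j|\le C(j+1)2^{-\gamma j/2}$, and Bernstein's inequality supplies the Lipschitz bound of lemma 2.

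The remainder $K-\sum_jK_j$ has exponentially decaying Fourier coefficients. Truncation and a volume estimate show that its capacity exponent is zero. Thus $K$ is continuous, and it is a Mercer kernel when $\beta=1$. The hull of a sum of kernels lies in the sum of their hulls. Lemma 2, with $a=\gamma$ and $b=2(\beta-1)\gamma$, therefore gives $p(K)=0$ for $\beta=1$ and $p(K)\le4/3$ for $\beta=2$.

**Part b.** By Parseval's identity, $G(a,b)=\tilde g(a-b)$. Almost surely, for all large $m$,

$$\min_{i\ne j}|x_i-x_j|\ge m^{-4},\qquad\max_{i,j}|G_m(x_i,x_j)-G(x_i,x_j)|\le m^{-0.49},\qquad\|\boldsymbol\zeta\|_\infty\le m^{-0.49}.$$

These follow from union bounds and the Borel–Cantelli lemma. For the second, condition on $x_i,x_j$ and use Hoeffding's inequality. For the third, condition on the design and use the gaussian tail bound. None of these events depends on $\boldsymbol\alpha_\star$.

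Let $1\le|S|\le s$, $j\notin S$, and $T=S\cup\{j\}$. Then $\Delta_T\ge cm^{-0.04}$ and $\|M_{TT}-\tilde g_{TT}\|_\infty=O(m^{-0.49})$. By lemma 3 and a Neumann series,

$$\|M_{TT}^{-1}-\tilde Q\|_\infty=O(m^{-0.41}).$$

Lemma 3 and equation 4.2 now give

$$\|M_{jS}M_{SS}^{-1}\|_1\le1-cm^{-0.08},\qquad\|M_{SS}^{-1}\|_\infty=O(m^{0.04}).$$

The same estimates hold with $\lambda_2/m$ in place of $\lambda_2$, which proves equation 1.2. In equation 4.1, we have $\|\boldsymbol\alpha_S-\boldsymbol\alpha_{\star,S}\|_\infty=O(m^{-0.21})$, so the signs are correct. Also,

$$|h(x_j)|\le\tfrac{\lambda_1}2(1-cm^{-0.08})+O(m^{-0.49})<\tfrac{\lambda_1}2.$$

The candidate is therefore the solution. For $\boldsymbol\alpha_\star=0$, it suffices that $\|\boldsymbol\zeta\|_\infty<\lambda_1/2$. ∎

### 4.4 Proof of Theorem 3

Let $G$ be the reproducing kernel of $H^1(\mathbb T)$ with squared norm $\int(f^2+f'^2)$. It is a periodic version of the exponential kernel considered by Song et al. (2013). We need a continuous $K$ whose *empirical* Gram matrix equals $G$ on every dyadic grid.

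List the dyadic points as $t_0=0$, $t_1=1/2$, $t_2=1/4$, $t_3=3/4,\dots$, so that the first $2^J$ points form a grid. Let $\psi_0,\psi_1,\dots$ be the Gram–Schmidt orthonormalization of the $G(t_n,\cdot)$, that is, the Newton basis (Müller & Schaback, 2009).

The function $\psi_n$ vanishes at $t_0,\dots,t_{n-1}$ and solves $\psi''=\psi$ away from $t_0,\dots,t_n$. For $2^j\le n<2^{j+1}$, it is therefore supported on the interval of length $2^{-j}$ with midpoint $t_n$. There it is a multiple of the hyperbolic sine of the distance to the nearer endpoint. Normalization gives $|\psi_n|\le C2^{-j/2}$ and $|\psi_n'|\le C2^{j/2}$.

Define

$$K(x,t)=\sum_{n\ge0}e_n(x)\psi_n(t),\qquad e_n(x)=\cos2\pi nx+\sin2\pi nx.$$

In the block $2^j\le n<2^{j+1}$, at most one term is nonzero for each $t$. The block is thus bounded by $C2^{-j/2}$ and is $C2^{j/2}$-Lipschitz in both variables. Summing over blocks shows that $K$ is Hölder continuous with exponent $1/2$. Lemma 2 with $a=b=1$ gives $p(K)\le1$. The $e_n$ are orthonormal in $L^2(\mathbb T)$, so the Gram function of $K$ is $G$ and the atoms are distinct.

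On the grid with $m=2^J$ points, $\psi_n$ vanishes for $n\ge m$. The functions $e_0,\dots,e_{m-1}$ form the discrete Hartley basis, which is orthonormal for the empirical measure because

$$e_n(x)e_l(x)=\cos2\pi(n-l)x+\sin2\pi(n+l)x.$$

Hence $G_m=G$ on the grid.

For any nonempty $S$ and signs $\boldsymbol\xi$, the function $u=G_{\cdot S}G_{SS}^{-1}\boldsymbol\xi$ solves $u''=u$ away from $S$. It has no positive local maximum or negative local minimum there, so $|u|<1$ outside $S$. In equation 4.1, take $\boldsymbol\zeta=0$ and $\lambda_2=\lambda_1^2$. As $\lambda_1\to0$, we have $\boldsymbol\alpha_S\to\boldsymbol\alpha_{\star,S}$ and $2h(x_j)/\lambda_1\to u(x_j)$. Every sign vector is therefore recovered for small $\lambda_1$. Theorem 1(b) then gives $p(K)=1$. ∎

## 5 Interplay between Sparse Recovery and Generalization

For a kernel of recovery order 3, the exponent $2/(5p+2)$ in corollary 1 of Feng et al. (2016) is at most $2/7$. If $d\ge2$ and the atoms are distinct, it is at most $3/13$. On the class $B_1$, there is also a limit that applies to every estimator.

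**Corollary 2.** *Let $K$ have recovery order 3 along a space-filling sequence with limit $\rho$. Observe $m$ i.i.d. pairs with $x\sim\rho$ and $y=f(x)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. Then, for large $m$,*

$$\inf_{\hat f}\sup_{f\in B_1}\mathbb E\|\hat f-f\|_{L^2(\rho)}^2\ge c\,m^{-2/3}.$$

*If $d\ge2$ and the atoms are pairwise distinct, the right-hand side can be replaced by $c\,(m\log m)^{-3/5}$.*

**Proof.** The ball in equation 3.5 contains at least $2^r$ functions whose pairwise distances lie in $[R/2,2R]$. The Kullback–Leibler divergences between the corresponding sample laws are at most $2mR^2/\sigma^2$. Take $n$ to be a large multiple of $m^{1/3}$ for $k=1$, or of $(m\log m)^{1/5}$ for $k=2$. The divergences are then at most $r/8$, and Fano's inequality gives a risk of at least a constant times $R^2$. ∎

These exponents cannot be improved. For gaussian regression over a uniformly bounded class with entropy $O(\epsilon^{-p})$, the minimax risk is $O(m^{-2/(2+p)})$ (Yang & Barron, 1999). This applies to the kernels of theorem 3 for every $p>1$ and to those of theorem 2 for every $p>4/3$. It is a statement about the best estimator, and we do not claim that KENReg attains it.

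Our lower bounds concern exact recovery on all supports. They are consistent with recovery on a particular support that satisfies equation 1.2, and with approximate localization of the centers.

## 6 Conclusion

We examined when the capacity assumption for KENReg is compatible with exact sign recovery on all sparse supports of a space-filling design.

- Mercer kernels can reach recovery order two but never three. Allowing non-Mercer kernels is thus necessary for order three, and on the torus it is sufficient for every fixed order.
- For kernels on the torus with distinct atoms, the least capacity exponent is $0$ up to order two. From order three on, it is $1$ in one dimension and $4/3$ in all higher dimensions.
- The best minimax exponents on $B_1$ compatible with order three are correspondingly $2/3$ and $3/5$.

One case remains open. In one dimension we attain $p=1$ only on dyadic grids with noiseless data. For uniform random designs there, our results place the least exponent for $s\ge3$ between $1$ and $4/3$.

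## Appendix: Technical Proofs

### A.1 Proof of Proposition 3

Constants in this proof depend only on $d$. Put $a=d+1$. For $\lambda\ge1$ define

$$\chi_\lambda(x)=(1+\lambda|x|)^{-a},\qquad b_\lambda=\frac{\chi_\lambda*\chi_\lambda}{\|\chi_\lambda\|_2^2},\qquad\varpi(r)=(1+r)^a-1.$$

The function $b_\lambda$ is positive definite, and $0<b_\lambda\le b_\lambda(0)=1$. The triangle inequality gives

$$|\chi_\lambda(x)-\chi_\lambda(y)|\le\varpi(\lambda|x-y|)\,\chi_\lambda(x). \tag{A.1}$$

We also have

$$|b_\lambda(x)-b_\lambda(y)|\le C\min\{1,\lambda|x-y|\},\qquad b_\lambda(x)\le C(1+\lambda|x|)^{-a}. \tag{A.2}$$

The first bound follows by convolving equation A.1 with $\chi_\lambda$. For the second, one of $|z|$ and $|x-z|$ is at least $|x|/2$, and $\|\chi_\lambda\|_1\le C\lambda^{-d}\le C'\|\chi_\lambda\|_2^2$.

Let $\gamma=c_d/(s+1)$, where $c_d\le1/100$ is chosen below, and define

$$g=\gamma\int_0^\infty e^{-\gamma u}\,b_{e^u}\,du.$$

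The upper bound in equation 4.3 follows by integrating the first bound in equation A.2. The lower bound holds because $b_{e^u}(x)\le1/2$ once $e^u|x|\ge C$.

Fix $T=\{t_1,\dots,t_n\}$ with $n\le s+1$. The matrices $(b_\lambda)_{TT}$ tend to $I$ as $\lambda\to\infty$, so $g_{TT}$ is positive definite.

**Adding the scales from fine to coarse.** Fix $N>0$. For $0\le\tau\le N$, put

$$\lambda=e^{N-\tau},\qquad r_{ij}=\lambda|t_i-t_j|,\qquad B=(b_\lambda)_{TT}.$$

Let $A(\tau)$ solve $A'=\gamma(B-A)$ with $A(0)=I$. It is positive definite and has unit diagonal and nonnegative entries. Moreover,

$$A(N)=e^{-\gamma N}I+\gamma\int_0^Ne^{-\gamma u}(b_{e^u})_{TT}\,du\longrightarrow g_{TT}\qquad(N\to\infty).$$

It suffices to prove the assertions for $A(N)^{-1}$, uniformly in $N$. Write $Q=A^{-1}$, $\mathbf k=Q\mathbf 1$, and $c_{ij}=-Q_{ij}$ for $i\ne j$. Equation 4.4 holds, and $Q'=\gamma(Q-QBQ)$.

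**The signs of the entries.** Consider the maximal initial interval on which

$$\sum_{j\ne i}|c_{ij}|\,\varpi(r_{ij})<k_i/2\qquad\text{for all }i. \tag{A.3}$$

This holds at $\tau=0$. On the interval we have $k_i>0$, and $A\mathbf k=\mathbf 1$ gives $k_i\le1$.

For $z\in\mathbb T^d$, let $v_z=(\chi_\lambda(t_i-z))_i$. Equations 4.4, A.1, and A.3 show that $(Qv_z)_i$ lies between $\frac12k_i(v_z)_i$ and $\frac32k_i(v_z)_i$. Since $B=\|\chi_\lambda\|_2^{-2}\int v_zv_z^\top dz$, it follows that

$$0\le(QBQ)_{ij}\le3k_ik_jB_{ij}.$$

Therefore $c_{ij}'=\gamma c_{ij}+\gamma(QBQ)_{ij}$ keeps $c_{ij}\ge0$, and $k_i'\ge(\gamma-3\gamma n)k_i$. Since $3\gamma n\le1/2$, we get $k_i\ge e^{-\tau/2}$, and the ratio $V_{ij}=c_{ij}/k_i$ satisfies

$$V_{ij}'\le\tfrac12V_{ij}+3\gamma B_{ij},\qquad V_{ij}(0)=0.$$

Integration and equation A.2 give

$$V_{ij}\le C\gamma\int_0^\infty e^{u/2}(1+r_{ij}e^u)^{-a}\,du\le C\gamma\,r_{ij}^{-1/2}(1+r_{ij})^{1/2-a}. \tag{A.4}$$

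As $\varpi(r)\le Cr(1+r)^{a-1}$, the left side of equation A.3 is at most $C\gamma nk_i$. Choose $c_d$ so that this is at most $k_i/4$. By continuity, equation A.3 then holds on all of $[0,N]$, and so does $c_{ij}\ge0$.

**The row sums.** We have $\mathbf k'=-Q\mathbf f$, where $\mathbf f=A'\mathbf k=\gamma(B\mathbf k-\mathbf 1)$. The two expressions for $\mathbf f$ give, respectively,

$$|f_i|\le\sum_{j\ne i}|A_{ij}'|,\qquad|f_i-f_j|\le C\gamma n\min\{1,r_{ij}\}.$$

By equation 4.4,

$$(\log k_i)'\ge-\sum_{j\ne i}|A_{ij}'|-C\gamma n\sum_{j\ne i}V_{ij}\min\{1,r_{ij}\}. \tag{A.5}$$

Since $|d\tau|=|dr_{ij}|/r_{ij}$, equation A.4 shows that $\int_0^NV_{ij}\min\{1,r_{ij}\}\,d\tau\le C\gamma$.

It remains to bound the total variation of $A_{ij}$. Write $B_{ij}=H+R$, where $H$ is the indicator of $r_{ij}\le1$. Then $H$ is nondecreasing in $\tau$, and $\int_0^N|R|\,d\tau\le C$ by equation A.2. The entry $A_{ij}$ is the sum of the solutions of

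$$Z'=\gamma(H-Z)\qquad\text{and}\qquad Z'=\gamma(R-Z),$$

both started at zero. The first is nondecreasing with values in $[0,1]$. The second satisfies $\int|Z|\le\int|R|$, and hence $\int|Z'|\le2\gamma\int|R|$. Thus $\int_0^N|A_{ij}'|\,d\tau\le C$.

Integrating equation A.5 gives $k_i(N)\ge e^{-C(s+1)}=:\kappa$. Letting $N\to\infty$ completes the proof. ∎

### A.2 Proof of Lemma 2

Write $\lesssim$ for inequalities up to fixed powers of $\log(1/\epsilon)$. Choose $J=O(\log(1/\epsilon))$ so that $\sum_{j>J}\|K_j\|_\infty\le\epsilon/2$. It suffices to cover the hull of each $K_j$, $j\le J$, at radius $\epsilon'=\epsilon/(2J+2)$. A volume estimate gives such a cover with log cardinality $\lesssim2^{bj}$.

A second cover comes from Maurey's empirical method (Pisier, 1981). By the Lipschitz bound, both variables can be restricted to a grid of $\epsilon^{-O(1)}$ points, at a total cost of $\epsilon'/2$. Each element of the hull is then the expectation of a random function that is zero or a signed grid atom. By Hoeffding's inequality and a union bound, some average of $N\lesssim1+2^{-aj}\epsilon^{-2}$ such functions is within $\epsilon'/2$ of it on the grid. There are $\exp(O(N\log(1/\epsilon)))$ possible averages.

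Taking the better of the two covers at each level gives

$$\log\mathcal N_\infty(B_1,2\epsilon)\lesssim1+\max_{j\le J}\min\{2^{bj},\,2^{-aj}\epsilon^{-2}\}\le1+\epsilon^{-2b/(a+b)}.$$

The factor 2 in the radius allows the centers to be moved into $B_1$. ∎
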